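# A Short Proof that Dense Nearest Codeword Has a PTAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the Nearest Codeword problem has a deterministic polynomial time approximation scheme on dense instances, that is, when each equation has a fixed number $k\ge 2$ of variables and each of the $n$ variables occurs in $\Omega(n^{k-1})$ equations. One voting algorithm handles every value of the optimum, and no other approximation scheme is called.

## 1 Introduction

In the Nearest Codeword problem, or MIN-E3-LIN2, one is given linear equations mod 2 in three variables each, and seeks an assignment that violates as few of them as possible. With $k$ variables per equation the problem is called MIN-E$k$-LIN2. General instances are NP-hard to approximate within $n^{\Omega(1)/\log\log n}$ [KST97], [DKS98]. Bazgan, Fernandez de la Vega and Karpinski [BFK00] showed that MIN-E3-LIN2 nevertheless has a polynomial time approximation scheme (PTAS) on *dense* instances, where every variable occurs in $\Omega(n^2)$ equations. They extended this to every fixed $k$ in [BFK03]. Our purpose is to give a simpler proof of their theorem.

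The proof in [BFK00] combines two algorithms. Instances with a small optimum are solved by sampling and voting. Instances with a large optimum are passed to the additive approximation scheme of Arora, Karger and Karpinski [AKK95], which rests on sampling, linear programming and randomized rounding.

Karpinski and Schudy [KS09] gave a randomized linear time scheme for the wider class of dense fragile problems. It calls an additive scheme [MS08] both on the whole instance and on the variables that voting leaves undecided. Méot, de Mesmay, Mühlenthaler and Newman [MMMN21] found a simpler argument for unique games on complete graphs, which have two variables per constraint. They too use an additive scheme when the optimum is large. For recent work on complete instances of other problems, see [CFLL26].

The proof below needs neither an additive scheme nor a distinction between large and small optima. Its only probabilistic estimate is the variance of an average.

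The idea is to change the assignment that the sample is meant to recover. In an optimal assignment, each variable follows the majority of its equations. Majority is discontinuous, so an estimate of the votes does not determine a variable whose vote is nearly tied. We replace majority by a piecewise linear *soft* majority, and show that this rule has a fractional fixed point whose cost is within a factor $1+O(\varepsilon)$ of the optimum (Lemma 1). An estimate of the votes now approximately determines *every* coordinate, so no variable is left undecided.

Several ingredients are borrowed. Exhaustive sampling comes from [AKK95] and [FdV96], and the enumeration of all small samples is used in [LMM03] and [B18]. Following a constant-size sample by a second vote is an idea of [KS09]. Charging nearly tied variables to the objective goes back to Lemma 3 of [BFK00]. Fixed points of soft responses are familiar as mean-field equations (see [EG18]), and the piecewise linear response and its link with quadratic penalties are known in game theory [R89], [V06]. Our contribution is to make such a fixed point the target of the sampling, with a quadratic term that is bounded by a small multiple of the objective itself.

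For density $\delta$ and accuracy $\varepsilon\le 1$, the resulting scheme for MIN-E3-LIN2 is deterministic and takes time $n^{O(\delta^{-4}\varepsilon^{-6})}$. The gain is in simplicity, as the randomized scheme of [KS09] is much faster.

Section 2 fixes notation, Section 3 states the algorithm, and Section 4 proves it correct. Section 5 treats every fixed $k\ge2$.

## 2 Preliminaries

**Approximability.** A *PTAS* for a minimization problem provides, for each fixed $\varepsilon>0$, a polynomial time algorithm that returns a solution of value at most $(1+\varepsilon)\,\mathrm{opt}$, where $\mathrm{opt}$ is the minimum value.

**Nearest Codeword (MIN-E3-LIN2).** We encode a bit $u$ by the sign $(-1)^u$, so that sums mod 2 become products.

*Input:* A set $\mathcal S$ of equations $x_ix_jx_l=b$ in the variables $x_1,\dots,x_n$, where $i,j,l$ are distinct and $b\in\{-1,1\}$.

*Output:* An assignment $x\in\{-1,1\}^n$ that violates the fewest equations.

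In [BFK00] the satisfied equations are counted instead. Negating every right-hand side turns either version into the other.

**Density.** Let $d_i$ be the number of equations containing $x_i$. The instance is *$\delta$-dense* if $d_i\ge\delta n^2$ for all $i$.

**Fractional assignments.** For $x$ in the cube $Q=[-1,1]^n$, put

$$F(x)=\frac12\sum_{(x_ix_jx_l=b)\,\in\,\mathcal S}(1-b\,x_ix_jx_l).$$

The function $F$ is affine in each coordinate, and on $\{-1,1\}^n$ it counts the violated equations.

We say that the equation $x_ix_jx_l=b$ casts the *vote* $b\,x_jx_l$ for the variable $x_i$. Let $h_i(x)$ be the average of the $d_i$ votes for $x_i$. It lies in $[-1,1]$ and does not depend on $x_i$. Explicitly,

$$h_i(x)=\frac1{d_i}\sum_T a_{iT}\,x_T .$$

Here $T$ ranges over the $N=\binom n2$ pairs of indices, $x_T=\prod_{j\in T}x_j$, and $a_{iT}$ is the sum of the right-hand sides of the equations with index set $T\cup\{i\}$. (If there are none, as when $i\in T$, the sum is $0$.) A triple carries at most one equation of each sign, so $|a_{iT}|\le1$.

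Differentiating $F$, and counting each equation once for each of its three variables, we get

$$\frac{\partial F}{\partial x_i}=-\frac{d_i}{2}\,h_i(x), \tag{1}$$

$$\sum_i d_i\bigl(1-x_ih_i(x)\bigr)=6F(x). \tag{2}$$

On $Q$ we have $|\partial F/\partial x_i|\le d_i/2$ and $|\partial h_i/\partial x_j|\le n/d_i\le 1/(\delta n)$. Changing one coordinate at a time therefore gives, for $x,y\in Q$,

$$|F(y)-F(x)|\le\frac12\sum_i d_i\,|y_i-x_i|, \tag{3}$$

$$|h_i(y)-h_i(x)|\le\frac1{\delta n}\sum_j|y_j-x_j|. \tag{4}$$

## 3 A PTAS for Dense MIN-E3-LIN2

Fix $\delta>0$ and a rational $\varepsilon\in(0,1]$. Set

$$\lambda=\frac{\varepsilon}{12},\qquad s=\left\lceil \frac{4}{\delta^{4}\lambda^{6}}\right\rceil .$$

The *soft majority* $\varphi(t)$ is the point of $[-1,1]$ nearest to $t/\lambda$. Thus $\varphi(t)$ is the sign of $t$ when $|t|\ge\lambda$, and $|\varphi(t)-\varphi(t')|\le|t-t'|/\lambda$ for all $t,t'$.

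A *signed sample* is a sequence $(T_1,\sigma_1),\dots,(T_s,\sigma_s)$ of pairs $T_r$ and signs $\sigma_r\in\{-1,1\}$. The sign $\sigma_r$ serves as a guess for the product of the variables in $T_r$. Pairs may repeat, and the guesses need not be consistent.

**Algorithm**

*Input:* A $\delta$-dense instance $\mathcal S$.

1. For every signed sample, compute an assignment as follows.

   1.1 *(The sample votes.)* For all $i$, let $q_i=\varphi(w_i)$, where
   $$w_i=\frac1s\sum_{r=1}^s\frac{N}{d_i}\,a_{iT_r}\sigma_r .$$

   1.2 *(All equations vote.)* For all $i$, let $y_i=\varphi(h_i(q))$.

   1.3 *(Rounding.)* Starting from $y$, replace each coordinate in turn by whichever of $-1$ and $1$ gives the smaller value of $F$, choosing $1$ in case of a tie.

2. Return the best assignment found.

There are $(2N)^s\le n^{2s}$ signed samples. Each takes $O(n^3+sn)$ arithmetic operations on rationals of polynomial length, so the running time is polynomial for fixed $\delta$ and $\varepsilon$. Since $F$ is affine in each coordinate, step 1.3 never increases $F$. (This is the method of conditional expectations.) It remains to show that some signed sample gives $F(y)\le(1+\varepsilon)\,\mathrm{opt}$.

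## 4 Proof of correctness

We first show that soft majority has a fixed point of nearly optimal cost. This point is used only in the analysis.

**Lemma 1** *There is a point $p\in Q$ such that $p_i=\varphi(h_i(p))$ for all $i$, and $(1-3\lambda)F(p)\le\mathrm{opt}$.*

**Proof:** Let $p$ minimize the continuous function $F-R$ on the compact set $Q$, where

$$R(x)=\frac\lambda4\sum_i d_i\,(1-x_i^2).$$

Replace $p_i$ by a variable $t\in[-1,1]$ and keep the other coordinates fixed. By (1), $F-R$ becomes, up to additive constants,

$$-\frac{d_i}2h_i(p)\,t+\frac{\lambda d_i}4t^2,\qquad\text{that is,}\qquad \frac{\lambda d_i}{4}\Bigl(t-\frac{h_i(p)}\lambda\Bigr)^2 .$$

The unique minimizer is $t=\varphi(h_i(p))$, which proves the first assertion.

Next, $1-p_i^2\le2(1-|p_i|)\le2(1-p_ih_i(p))$, so (2) gives $R(p)\le3\lambda F(p)$. At an optimal assignment $x^*\in\{-1,1\}^n$ we have $R(x^*)=0$. Hence

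$$(1-3\lambda)F(p)\le F(p)-R(p)\le F(x^*)-R(x^*)=\mathrm{opt}. \qquad\square$$

Fix such a point $p$. For a suitable sample, the votes counted in step 1.2 are close to the votes at $p$.

**Lemma 2** *For some signed sample, the point $q$ of step 1.1 satisfies $|h_i(q)-h_i(p)|\le\lambda^2$ for all $i$.*

**Proof:** Draw the $s$ terms of the sample independently: choose $T_r$ uniformly, and then let $\sigma_r$ be a random sign with mean $p_{T_r}$. Then $w_i$ is an average of $s$ independent variables. Each has absolute value at most $N/d_i\le1/\delta$ and mean $\frac1{d_i}\sum_Ta_{iT}\,p_T=h_i(p)$. So $w_i$ has mean $h_i(p)$ and variance at most $1/(\delta^2s)$. Since $q_i=\varphi(w_i)$ and $p_i=\varphi(h_i(p))$,

$$\mathbb E\,|q_i-p_i|\le\frac1\lambda\,\mathbb E\,|w_i-h_i(p)|\le\frac1{\lambda\delta\sqrt s}\le\frac{\delta\lambda^2}2 .$$

By Markov's inequality, $\sum_i|q_i-p_i|\le\delta\lambda^2n$ with probability at least $1/2$. For any such sample, (4) gives the assertion. $\square$

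**Theorem 1** *Let $\delta>0$ and a rational $\varepsilon\in(0,1]$ be fixed. On every $\delta$-dense instance of MIN-E3-LIN2, the algorithm runs in deterministic polynomial time and returns an assignment that violates at most $(1+\varepsilon)\,\mathrm{opt}$ equations. Thus Dense MIN-E3-LIN2 has a PTAS.*

**Proof:** Take the sample of Lemma 2, and compare $y_i=\varphi(h_i(q))$ with $p_i=\varphi(h_i(p))$. We claim that, for every $i$,

$$|y_i-p_i|\le2\lambda\bigl(1-p_ih_i(p)\bigr). \tag{5}$$

The left side is at most $\lambda^2/\lambda=\lambda$, so (5) holds if $|h_i(p)|\le1/2$. If $|h_i(p)|>1/2$, then $h_i(p)$ and $h_i(q)$ have the same sign, and both have absolute value at least $1/2-\lambda^2\ge\lambda$. In that case $y_i=p_i$, and (5) holds because its right side is nonnegative.

By (3), (5) and (2),

$$F(y)\le F(p)+\lambda\sum_id_i\bigl(1-p_ih_i(p)\bigr)=(1+6\lambda)F(p).$$

Lemma 1 now yields

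$$F(y)\le\frac{1+6\lambda}{1-3\lambda}\,\mathrm{opt}=\frac{1+\varepsilon/2}{1-\varepsilon/4}\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt},$$

where the last step uses $\varepsilon\le1$. By Section 3, the algorithm runs in polynomial time and its output violates at most $F(y)$ equations. $\square$

**Remark.** One may instead draw $T_1,\dots,T_s$ at random and enumerate only the $2^s$ choices of signs. The proof of Lemma 2 shows that this version succeeds with probability at least $1/2$. It uses $2^{O(\delta^{-4}\varepsilon^{-6})}n^3$ arithmetic operations.

## 5 Extension to Dense MIN-E$k$-LIN2

Now let each equation contain exactly $k$ distinct variables, and call an instance $\delta$-dense if $d_i\ge\delta n^{k-1}$ for all $i$.

**Theorem 2** *For all fixed $k\ge2$ and $\delta>0$, MIN-E$k$-LIN2 has a deterministic PTAS on $\delta$-dense instances.*

**Proof:** Define $F$ with products of $k$ variables, let $T$ range over the $N=\binom n{k-1}$ sets of $k-1$ indices, and put $\lambda=\varepsilon/(4k)$. Keep the formulas for $h_i$ and $s$, and run the same algorithm. The number $(2N)^s$ of signed samples is still polynomial.

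Relations (1) and (3) are unchanged, and the right side of (2) becomes $2kF(x)$. Inequality (4) holds because $|\partial h_i/\partial x_j|\le n^{k-2}/d_i\le1/(\delta n)$.

In Lemma 1 we now have $R(p)\le k\lambda F(p)$, and so $(1-k\lambda)F(p)\le\mathrm{opt}$. Lemma 2 holds as before, since $N/d_i\le1/\delta$. So does (5), since $\lambda\le1/8$. Hence some signed sample gives

$$F(y)\le\frac{1+2k\lambda}{1-k\lambda}\,\mathrm{opt}=\frac{1+\varepsilon/2}{1-\varepsilon/4}\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}. \qquad\square$$

## References

[AKK95] S. Arora, D. Karger and M. Karpinski, *Polynomial Time Approximation Schemes for Dense Instances of NP-hard Problems*, Proc. 27th ACM STOC, 1995, 284–293; Journal of Computer and System Sciences 58 (1999), 193–210.

[B18] S. Barman, *Approximating Nash Equilibria and Dense Subgraphs via an Approximate Version of Carathéodory's Theorem*, SIAM Journal on Computing 47 (2018), 960–981.

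[BFK00] C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Approximability of Dense Instances of Nearest Codeword Problem*, CS-Report 85221, University of Bonn, 2000; also in Proc. SWAT 2002.

[BFK03] C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Polynomial Time Approximation Schemes for Dense Instances of Minimum Constraint Satisfaction*, Random Structures and Algorithms 23 (2003), 73–91.

[CFLL26] Y. Chae, C. Fan, D. Lee and E. Lee, *Min-CSPs on Complete Instances III: Nearly Optimal Characterizations of Approximation for Symmetric CSPs*, arXiv:2611.13635, 2026.

[DKS98] I. Dinur, G. Kindler and S. Safra, *Approximating CVP to Within Almost Polynomial Factors is NP-Hard*, Proc. 39th IEEE FOCS, 1998, 99–109.

[EG18] R. Eldan and R. Gross, *Decomposition of Mean-Field Gibbs Distributions into Product Measures*, Electronic Journal of Probability 23 (2018); arXiv:1708.05859.

[FdV96] W. Fernandez de la Vega, *Max-Cut Has a Randomized Approximation Scheme in Dense Graphs*, Random Structures and Algorithms 8 (1996), 187–198.

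[KS09] M. Karpinski and W. Schudy, *Linear Time Approximation Schemes for the Gale-Berlekamp Game and Related Minimization Problems*, Proc. 41st ACM STOC, 2009, 313–322; arXiv:0811.3244.

[KST97] S. Khanna, M. Sudan and L. Trevisan, *Constraint Satisfaction: The Approximability of Minimization Problems*, Proc. 12th IEEE Conference on Computational Complexity, 1997, 282–296.

[LMM03] R. J. Lipton, E. Markakis and A. Mehta, *Playing Large Games Using Simple Strategies*, Proc. 4th ACM Conference on Electronic Commerce, 2003, 36–41.

[MS08] C. Mathieu and W. Schudy, *Yet Another Algorithm for Dense Max Cut: Go Greedy*, Proc. 19th ACM-SIAM SODA, 2008, 176–182.

[MMMN21] A. Méot, A. de Mesmay, M. Mühlenthaler and A. Newman, *Voting Algorithms for Unique Games on Complete Graphs*, arXiv:2110.11851, 2021.

[R89] R. W. Rosenthal, *A Bounded-Rationality Approach to the Study of Noncooperative Games*, International Journal of Game Theory 18 (1989), 273–292.

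[V06] M. Voorneveld, *Probabilistic Choice in Games: Properties of Rosenthal's t-Solutions*, International Journal of Game Theory 34 (2006), 105–121.
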